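\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{informaltheorem}{Informal Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Risk}{R}
\DeclareMathOperator{\ProbRisk}{ProbR}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Adv}[1]{\Risk_{\mathrm{adv},#1}}
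\newcommand{\radd}{r_{\mathrm{add}}}
\newcommand{\rall}{r_{\mathrm{all}}}

\title{It ends with a margin: Sharp adversarial guarantees for probabilistically robust learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Probabilistically robust learning (PRL) trains on random perturbations of size at most $\eps$ and tolerates a fraction $p$ of failures. It is meant to interpolate between risk minimization and adversarial training, but the known convergence as $p\to0$ does not say how robust the learned classifier is at any given $p$. We answer this question for the conditional value at risk formulation, in both its original and its modified form. We ask for the largest radius at which, for all data distributions on $\R^d$, the adversarial risk of every minimizer is bounded by its PRL risk. For additive noise and Euclidean attacks the answer is $(1+o(1))\,\eps\log(1/p)/d$ when $1\ll\log(1/p)\ll d$. It is attained by mixing the usual uniform noise with a much smaller Gaussian, and the same order is optimal for $\ell^\infty$ attacks. If the noise may depend on the location, the Euclidean answer becomes $(1+o(1))\,\eps\sqrt{1-p^{2/(d-1)}}$ as $p\to0$, uniformly in $d$. In contrast, every log-concave noise, including uniform and Gaussian noise, has radius zero unless $p$ is exponentially small in $d$.
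\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Adversarial training (AT) \cite{madry} protects a classifier against worst-case perturbations of its input, at the price of an inner maximization and a loss of clean accuracy. Probabilistically robust learning (PRL) \cite{robey} is an attempt to keep part of this protection while using only random perturbations. A tolerance $p$ specifies how many of them may be misclassified, and lowering $p$ should move the learned classifier towards a solution of AT.

Bungert, Garc\'ia Trillos, Jacobs, McKenzie, Nikoli\'c and Wang \cite{source} put this model on a variational footing. They observed that it admits pathological solutions, which misclassify a point while classifying almost all of its perturbations correctly, and they proposed a modification that penalizes such points. For both versions they proved that minimizers exist and that the minimal values converge to that of AT as $p\to0$. Their experiments point in a different direction. Adversarial accuracies stay below $15\%$, and the modification does not visibly reduce the number of pathological points.

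This leaves open the question that motivates the model: \emph{at a given $p>0$, is a solution of PRL adversarially robust, and at which radius?} We determine the best possible answer. It depends strongly on the perturbation distribution, and the standard choices turn out to give no guarantee at all in high dimension.

\subsection{From random perturbations to worst-case guarantees}

Fix a norm on $\R^d$, $d\ge2$, with open balls $B_r(x)$. Let $\Y$ be a finite set of labels, let $\mu$ be a data distribution on $\R^d\times\Y$, and put $\rho_i:=\mu(\bullet\times\{i\})$. A \emph{classifier} is a Borel map $h:\R^d\to\Y$. A \emph{family} is a Markov kernel $\{\m_x\}_{x\in\R^d}$, and it has \emph{budget} $\eps$ if $\m_x(B_\eps(x))=1$ for all $x$. We speak of \emph{additive noise} if $\m_x(\mathrm{d}z)=K(z-x)\de z$ for a probability density $K$.

For $p\in(0,1)$ let $\Psi_p(t):=\min\{t/p,1\}$. The original and the modified PRL risks are
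\begin{align*}
\Risk_{\Psi_p}(h)&:=\sum_i\int\Psi_p\big(\m_x(h\ne i)\big)\de\rho_i(x),\\
\ProbRisk_{\Psi_p}(h)&:=\sum_i\int\max\big\{\one_{h(x)\ne i},\Psi_p\big(\m_x(h\ne i)\big)\big\}\de\rho_i(x).
\end{align*}
These are the conditional value at risk (CVaR) objectives of \cite{robey,source} for the $0$-$1$ loss. Throughout, $\cR$ stands for either of them, and $L:=\log(1/p)$.

Let $\Adv{r}$ be the adversarial risk at radius $r$ (Definition~\ref{def:adv}). We say that a family \emph{certifies the radius $r$} if, for every $\Y$, every $\mu$ and every minimizer $h$ of $\cR$,
\begin{equation}\label{eq:cert}
\Adv{r}(h)\le\cR(h).
\end{equation}
For a family with budget $\eps$ this implies
\begin{equation}\label{eq:sandwich}
\inf\Adv{r}\;\le\;\Adv{r}(h)\;\le\;\min\cR\;\le\;\inf\Adv{\eps}.
\end{equation}
Thus the learned classifier itself, with no post-processing, is as good at radius $r$ as the best classifier is at radius $\eps$. We write $\radd$ for the supremum of the radii certified by additive noises with budget $\eps$, and $\rall$ for the supremum over all families with budget $\eps$. The family is chosen before the data.

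\subsection{Informal statements of main results}

\subsubsection{The best additive noise}
Our main result is that an average-case objective can force worst-case robustness, and we find the exact rate.

\begin{informaltheorem}[Optimal additive noise]\label{inf:add}
For the Euclidean norm and $1\ll L\ll d$,
\[
\radd=(1+o(1))\,\frac{\eps L}{d}.
\]
An optimal noise is uniform on $B_\eps(0)$ with probability $1/2$, and otherwise a truncated Gaussian of typical length $\eps\sqrt{2L/d}$. For every $\ell^q$ norm with $2\le q\le\infty$ and all small $p$, the radius $\radd$ is of order $\eps\min\{1,L/d\}$.
\end{informaltheorem}

The difficulty is that adversarial examples may occupy an arbitrarily small volume, so that they contribute almost nothing to $\cR$. The two scales of the noise overcome this together. The coarse scale, combined with the plateau of $\Psi_p$, forces a minimizer to give up enough data for the remaining classes to be separated. The fine scale then lets us spread the adversarial examples into a region of substantial mass on which two classes compete.

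\subsubsection{The standard noises}
The uniform distributions on balls and cubes, and the Gaussian, behave very differently.

\begin{informaltheorem}[Failure of log-concave noise]\label{inf:lc}
For every log-concave additive noise and every $p\ge e^{-cd}$ there is a data set on which every minimizer has PRL risk close to $0$ and adversarial risk close to $1$ at every positive radius. This holds for the modified model too.
\end{informaltheorem}

\subsubsection{The best family}
The framework of \cite{source} allows $\m_x$ to depend on $x$ in an arbitrary way. This freedom improves the ratio $r/\eps$ to the order of its square root.

\begin{informaltheorem}[The interpolation curve]\label{inf:all}
For the Euclidean norm, as $p\to0$ and uniformly in $d$,
\[
\rall=(1+o(1))\,\eps\sqrt{1-p^{2/(d-1)}}.
\]
For $2\le q\le\infty$ and all small $p$, the radius $\rall$ is of order $\eps\min\{1,\sqrt{L/d}\}$.
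\end{informaltheorem}

Roughly $1/p$ perturbations per data point are needed to observe a failure rate $p$. In the Euclidean case with $\eps/\sqrt d\ll r\ll\eps$, a guarantee at radius $r$ therefore costs $\exp((1+o(1))\,dr^2/2\eps^2)$ perturbations with the best family, $\exp((1+o(1))\,dr/\eps)$ with the best additive noise, and at least $\exp(cd)$ with log-concave noise.

\subsection{Related work}

The closest results are in \cite[Section~4]{source}. Besides the convergence of values, it is shown there that sets arising as weak-* limits of minimizers solve AT up to null sets, provided $\m_x$ locally dominates the data distribution. Neither statement bounds the adversarial risk of a minimizer for $p>0$. Another line of work \cite{bs,mm,mms} compares robust classifiers with Bayes classifiers as $\eps\to0$ in a fixed dimension.

Randomized smoothing \cite{cohen} certifies a different classifier, namely the majority vote of $h$ under noise. With Gaussian noise of typical length $\eps$ and failure rate $p$, its radius is about $\eps\sqrt{2L/d}$. Informal Theorem~\ref{inf:all} reaches this radius for $h$ itself, and Informal Theorem~\ref{inf:add} shows that additive noise cannot. The loss of clean accuracy caused by noise augmentation and smoothing is studied in \cite{mohapatra,pal}. Margins obtained from finitely many augmentations, for linear classifiers and for classifiers that respect local convex hulls, are studied in \cite{rajput}.

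Our separation step is related to adversarial pruning \cite{yang}. Bhattacharjee and Chaudhuri \cite{bc} proved that kernel rules with vanishing bandwidth become robust after an explicit worst-case pruning of the data. In PRL the pruning is a by-product of the objective. The noise that causes it also enters the decision rule, and has a range much larger than the resulting separation.

Several of our tools are borrowed. Densities that overlap their translates are central to randomized smoothing, as are two-point obstructions like the one in Section~\ref{sec:all}; see \cite{shapes}. The squared cosine density, and the passage to one of its level sets, come from work on spherical cubes \cite{korw,ak}. The random net in Section~\ref{sec:all} is in the spirit of random coverings \cite{er} and locality-sensitive hashing \cite{ai}.

\subsection{Outline}

Section~\ref{sec:prelim} derives an optimality condition and reduces \eqref{eq:cert} to a single inequality. Section~\ref{sec:add} makes Informal Theorems~\ref{inf:add} and~\ref{inf:lc} precise and proves them. Section~\ref{sec:all} does the same for Informal Theorem~\ref{inf:all}. Section~\ref{sec:ce} carries the guarantees over to the cross-entropy loss, and Section~\ref{sec:end} discusses limitations.

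\section{The structure of probabilistically robust classifiers}\label{sec:prelim}

\subsection{Preliminaries}

We write $B_r:=B_r(0)$, $|v|$ for the Euclidean length of a vector, $|A|$ for the Lebesgue measure of a set, and $\gamma_s$ for the density of $\mathcal N(0,sI_d)$. The abbreviation ``a.e.'' refers to Lebesgue measure. All risks are linear in $\mu$, so we allow finite measures that are not normalized.

\begin{definition}\label{def:adv}
A Borel set is \emph{negligible} if it is null for Lebesgue measure and for every $\m_x$. A data point $(x,i)$ is \emph{attacked} if $B_r(x)\cap\{h\ne i\}$ is not negligible. The adversarial risk $\Adv{r}(h)$ is the $\mu$-measure of the (open) set of attacked points.
\end{definition}

This convention only selects a good representative of $h$. Put $\bar h(z):=i$ if $\{h\ne i\}$ is negligible near $z$, and $\bar h(z):=h(z)$ if there is no such $i$. Then $\{\bar h\ne h\}$ is negligible, and $\Adv{r}(h)$ is the usual adversarial risk of $\bar h$, defined with a true supremum. In particular $\cR(\bar h)\le\Adv{\eps}(h)$ for families with budget $\eps$, which gives the last inequality in \eqref{eq:sandwich}. Such a family certifies no radius $r>\eps$: for a single data point $x$, the labels outside $B_\eps(x)$ do not affect $\cR$.

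For two classes, minimizers of $\cR$ exist by \cite[Theorems~1 and~2]{source}. We use this only in our counterexamples, where the data are finitely supported or the noise is additive.

The \emph{overlap} of two probability measures is
\[
\ov(P,P'):=\inf_A\big(P(A)+P'(A^c)\big).
\]
For densities it is the integral of their minimum. It does not decrease when the same map or convolution is applied to both measures. Let $\omega(t)$ be the overlap of the uniform distributions on two Euclidean unit balls whose centers are at distance $2t$. Then $\omega(t)=2c_d\int_t^1(1-u^2)^{(d-1)/2}\de u$, where $c_d\ge\sqrt{d/2\pi}$ is the ratio of the volumes of the unit balls in $\R^{d-1}$ and $\R^d$. Hence
\begin{equation}\label{eq:lens}
\omega(t)\ge\tfrac12\sqrt d\,(t'-t)(1-t'^2)^{(d-1)/2},\qquad 0\le t<t'\le1.
\end{equation}

\subsection{Stationary classifiers}

In this subsection we assume that $\m_x$ is the sum of a measure $k(x,z)\de z$ and a measure carried by a fixed countable set $N$. For additive noise, $N=\emptyset$. Fix a Borel set $X_0$ that carries all the $\rho_i$. Unless stated otherwise, $X_0=\R^d$.

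Given a classifier $h$, let $E_i$ be the set of $x\in X_0$ for which the loss of $(x,i)$ in $\cR(h)$ is less than one. We call these points \emph{retained}. They satisfy $\m_x(h\ne i)<p$, and in the modified model also $h(x)=i$. Consequently,
\begin{equation}\label{eq:sep}
\ov(\m_x,\m_y)\le\m_x(h\ne i)+\m_y(h=i)<2p\qquad\text{for }x\in E_i,\ y\in E_j,\ i\ne j.
\end{equation}
We set
\[
\nu_i:=\rho_i|_{E_i},\qquad g_i(z):=\int k(x,z)\de\nu_i(x),\qquad \bar g_i:=\sum_{j\ne i}g_j.
\]

\begin{definition}
The classifier $h$ is \emph{stationary} if, for a.e.\ $z$, either $g_{h(z)}(z)=\max_jg_j(z)$ or $z\in E_{h(z)}$.
\end{definition}

\begin{lemma}\label{lem:stat}
Every minimizer of $\cR$ is stationary.
\end{lemma}

\begin{proof}
Since $\Psi_p(t)\le1$ and $\Psi_p(t)\le t/p$, we have
\begin{equation}\label{eq:lin}
\cR(h')\le\sum_i\rho_i(E_i^c)+\frac1p\sum_i\int\m_x(h'\ne i)\de\nu_i(x),
\end{equation}
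with equality for $h'=h$. This holds for all $h'$ in the original model. In the modified model it holds whenever $h'=i$ on each $E_i$.

Let $h'(z):=h(z)$ if $z\in N$ or $z\in E_{h(z)}$, and let $h'(z)$ be the first maximizer of $j\mapsto g_j(z)$ otherwise. This choice is admissible in both models, and \eqref{eq:lin} gives
\begin{equation}\label{eq:gain}
\cR(h')\le\cR(h)-\frac1p\int\big(g_{h'(z)}(z)-g_{h(z)}(z)\big)\de z.
\end{equation}
The integrand is non-negative, so by minimality it vanishes a.e.
\end{proof}

All our positive results will be proved for stationary classifiers. Let $S_i$ be the set of $x\in E_i\cap\supp\nu_i$ for which $(x,i)$ is attacked.

\begin{lemma}\label{lem:reduce}
If $\nu_i(S_i)\le\frac1{2p}\int\min\{g_i,\bar g_i\}$ for every $i$, then $\Adv{r}(h)\le\cR(h)$.
\end{lemma}

\begin{proof}
We have
\[
\sum_i\int\min\{g_i,\bar g_i\}\le\sum_i\int_{\{h\ne i\}}g_i+\sum_i\int_{\{h=i\}}\bar g_i=2\sum_i\int_{\{h\ne i\}}g_i.
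\]
Therefore $\Adv{r}(h)\le\sum_i\rho_i(E_i^c)+\frac1p\sum_i\int_{\{h\ne i\}}g_i$. This is at most $\cR(h)$ by the equality case of \eqref{eq:lin}.
\end{proof}

\section{The optimal radius for additive noise}\label{sec:add}

\subsection{Statements}

The first three theorems are the rigorous form of Informal Theorem~\ref{inf:add}.

\begin{theorem}[A sharp two-scale noise]\label{thm:sharp}
Consider the Euclidean norm. For every $\zeta\in(0,1/2)$ there is $A>0$ with the following property. Let $A\le L\le d/A$ and $r:=(1-\zeta)\eps L/d$. Then the equal mixture of $\Unif(B_\eps)$ and of
\[
\mathcal N\Big(0,\frac{2\eps r}{d}I_d\Big)\quad\text{conditioned on }B_{2.4\sqrt{\eps r}}
\]
has budget $\eps$ and certifies the radius $r$.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Consider any norm and any additive noise with budget $\eps$.
\begin{enumerate}
\item If the noise certifies $r$, then $(1+r/\eps)^d\le1+1/p$.
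\item Let $\alpha\in(0,1)$ and $T:=8/(\alpha p)$, and suppose that $(1+r/\eps)^d>Td\log(Td)$. Then there is a binary data distribution for which a constant classifier has adversarial risk at most $\alpha$, while every minimizer $h$ of $\cR$ has $\Adv{r}(h)\ge1-\alpha$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:sharp} and part (1) give $\radd=(1+o(1))\eps L/d$ as $L\to\infty$ and $L/d\to0$. Part (2) shows that for $L\gg\log d$ the threshold does not depend on the precise form of \eqref{eq:cert}. Slightly beyond it, robustness can fail on almost all of the data.

\begin{theorem}[Other norms]\label{thm:lq}
For each $q\in[2,\infty]$ there are $c,C,p_0>0$ such that, for the $\ell^q$ norm, all $d$ and all $p\le p_0$,
\[
c\,\eps\min\{1,L/d\}\le\radd\le C\eps\min\{1,L/d\}.
\]
\end{theorem}

The next statement makes Informal Theorem~\ref{inf:lc} precise. It needs no bound on the budget.

\begin{theorem}[Log-concave noise]\label{thm:lc}
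There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $p\ge e^{-cd}$, and let $K$ be a log-concave density. Then there is a finitely supported binary data distribution for which every minimizer $h$ of $\cR$ has $\cR(h)\le e^{-cd}$, and yet the following holds. For all data points $(x,i)$ outside a set of mass $e^{-cd}$, we have $h\ne i$ a.e.\ in a neighborhood of $x$.
\end{theorem}

\begin{remark}
For the representative $\bar h$, almost all data points of this example are pathological in the sense of \cite{source}. The modified model corrects their labels only on a null set. No sampling or optimization error is involved.
\end{remark}

\subsection{Proof of the sharp lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By scaling, $\eps=1$. It is convenient to rename $\zeta$ so that $r=(1-4\zeta)L/d$. Put $n:=dr$ and $s:=r/d$, so that $r^2/s=n$. The symbol $o(1)$ refers to $A\to\infty$, which forces $n\to\infty$, $r\to0$ and $d\to\infty$. Define
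\[
U:=\frac{\one_{B_1}}{|B_1|},\qquad\varphi_0:=\gamma_s\one_{B_{1.2\sqrt r}},\qquad\varphi:=\gamma_{2s}\one_{B_{2.4\sqrt r}}.
\]
Then $\varphi_0*\varphi_0\le\varphi$, and the noise has density $K=\frac12U+\frac12\varphi/\|\varphi\|_{L^1}\ge\frac12U+\frac12\varphi$.

Let $h$ be stationary. Fix $i$ and write $\nu:=\nu_i$, $\eta:=\sum_{j\ne i}\nu_j$ and $S:=S_i$. We construct a function $\psi\ge0$ with
\begin{equation}\label{eq:goal}
\int\psi\ge\tfrac12\nu(S),\qquad\psi\le e^{(1+3\zeta)n}\min\{g_i,\bar g_i\}\quad\text{a.e.}
\end{equation}
This suffices. Indeed $(1+3\zeta)n\le(1-\zeta)L$, so $2e^{(1+3\zeta)n}\le1/(2p)$ for large $A$, and Lemma~\ref{lem:reduce} applies.

\textbf{Step 1, separation.}
Use \eqref{eq:lens} with $t=1.25\sqrt r$ and $t'=1.3\sqrt r$. Since $1-1.69r\ge e^{-2r}$ for small $r$, we get
\[
\omega(1.25\sqrt r)\ge\frac{\sqrt n}{40}\,e^{-n}\ge4p.
\]
By \eqref{eq:sep}, retained points of different classes are more than $2.5\sqrt r\ge2.4\sqrt r+r$ apart. So if $x\in S$ and $z\in B_r(x)$, then $\varphi*\eta(z)=0$, and $z\notin E_j$ for $j\ne i$. Also $\varphi*\nu(z)>0$, because $x\in\supp\nu$. By stationarity, $g_i(z)\le\bar g_i(z)=\frac12U*\eta(z)$ for a.e.\ such $z$ with $h(z)\ne i$. Hence the points $z\in B_r(x)$ with
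\begin{equation}\label{eq:bad}
0<\varphi*\nu(z)\le U*\eta(z)
\end{equation}
form a set of positive measure.

\textbf{Step 2, a coupling.}
Let $a:=1-(1+\zeta)r$ and $s':=(2-a^2)s=(1+o(1))s$. We define a measure of total mass $\nu(S)$ on tuples $(x,z,y,b,b')$ as follows.
\begin{itemize}
\item The point $x$ is distributed according to $\nu|_S$.
\item Given $x$, the point $z$ is uniform among the points of $B_r(x)$ that satisfy \eqref{eq:bad}.
\item Given $(x,z)$, the point $y$ has law $U(z-y)\,\eta(\mathrm{d}y)/(U*\eta)(z)$.
\item The vectors $b\sim\gamma_s$ and $b'\sim\gamma_{s'}$ are independent of each other and of the rest.
\end{itemize}
Put
\[
x':=z+b,\qquad w:=y+a(x'-y)+b'.
\]
Then $w=y+a(z-y)+\xi$, where $\xi:=ab+b'$ has density $\gamma_{2s}$. Consider the events
\begin{align}
\varphi_0*\nu(x')&\le4\,\varphi*\nu(z),\tag{G1}\\
\gamma_s(b)&\le e^{(1+\zeta)n/2}\varphi_0(x'-x),\tag{G2}\\
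\gamma_{2s}(\xi)&\le e^{(1+2\zeta)n}\varphi(w-x),\tag{G3}\\
|w-y|&<1\quad\text{and}\quad\langle b',w-y\rangle\ge(1-\zeta)r.\tag{G4}
\end{align}
Let $\psi$ be the density of $w$ under the restriction of our measure to their intersection.

\textbf{Step 3, the events are likely.}
We condition on $(x,z,y)$. All estimates are uniform, since they use only $|z-x|<r$ and $|z-y|<1$. With probability $1-o(1)$, each of $|b|^2$, $|b'|^2$ and $|\xi|^2/2$ equals $(1+o(1))r$.

We have $\E[\varphi_0*\nu(z+b);\,|b|<1.2\sqrt r]=\varphi_0*\varphi_0*\nu(z)\le\varphi*\nu(z)$. By Markov's inequality, (G1) has probability at least $3/4-o(1)$.

If $Z\sim\gamma_\sigma$, then $\log(\gamma_\sigma(Z)/\gamma_\sigma(Z+v))$ is Gaussian with mean $|v|^2/2\sigma$ and variance $|v|^2/\sigma$. For (G2) take $Z=b$ and $v=z-x$, so that the mean is at most $n/2$. For (G3) take $Z=\xi$ and $v=z-x-(1-a)(z-y)$. Then $|v|\le(2+\zeta)r$, and the mean is at most $(1+\zeta/2)^2n$. In both cases the standard deviation is $O(\sqrt n)$. Moreover $|x'-x|<1.2\sqrt r$ and $|w-x|<2.4\sqrt r$ with probability $1-o(1)$. Thus (G2) and (G3) have probability $1-o(1)$.

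For (G4) write
\[
|w-y|^2=a^2|z-y|^2+2a\langle z-y,\xi\rangle+|\xi|^2,\qquad
\langle b',w-y\rangle=|b'|^2+a\langle b',x'-y\rangle.
\]
The inner products on the right have mean zero and standard deviation $O(\sqrt s)=O(r/\sqrt n)$. Also $a^2=1-(2+2\zeta+o(1))r$. So (G4) has probability $1-o(1)$. Altogether $\int\psi\ge\nu(S)/2$.

\textbf{Step 4, comparison with the class of $x$.}
Given $(x,z,y)$, the density of $w$ is $\gamma_{2s}(\xi)$. Hence (G3) gives
\[
\psi\le e^{(1+2\zeta)n}\,\varphi*\nu\le2e^{(1+2\zeta)n}g_i.
\]

\textbf{Step 5, comparison with the other classes.}
Let $\pi$ be the joint measure of $(x,z)$. On the events (G1) and (G2), the pair $(y,x')$ has density
\[
\int\frac{U(z-y)}{U*\eta(z)}\,\gamma_s(x'-z)\,\one_{\mathrm{(G1),(G2)}}\de\pi(x,z)
\]
with respect to $\eta(\mathrm{d}y)\de x'$. By (G2), it vanishes where $\varphi_0*\nu(x')=0$. Elsewhere we use $U*\eta(z)\ge\varphi_0*\nu(x')/4$, which follows from \eqref{eq:bad} and (G1), and bound the density by
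\[
\frac{4e^{(1+\zeta)n/2}}{|B_1|}\int\frac{\varphi_0(x'-x)}{\varphi_0*\nu(x')}\de\nu(x)=\frac{4e^{(1+\zeta)n/2}}{|B_1|}.
\]
For fixed $y$ and $b'$, change variables from $x'$ to $w$. This contributes the factor $a^{-d}$. For fixed $y$ and $w$ with $|w-y|<1$, the set of $b'$ satisfying (G4) has $\gamma_{s'}$-measure at most $\exp(-(1-\zeta)^2r^2/2s')$. Therefore
\[
\psi(w)\le4e^{(1+\zeta)n/2}\,a^{-d}\,e^{-(1-\zeta)^2r^2/2s'}\;U*\eta(w).
\]
The logarithm of the prefactor is
\[
\Big(\frac{1+\zeta}2+(1+\zeta)-\frac{(1-\zeta)^2}2+o(1)\Big)n\le\Big(1+\frac52\zeta+o(1)\Big)n.
\]
Since $U*\eta\le2\bar g_i$, this proves \eqref{eq:goal} for large $A$.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Rescale so that $|B_\eps|=1$, and let $\delta:=r/\eps$. We take $K=0$ outside $B_\eps$. For $\lambda>0$ put
\[
V_\lambda:=\{K>\lambda\},\qquad W_\lambda:=\{x:|B_r(x)\cap V_\lambda|>0\},\qquad\Phi(\lambda):=\int\min\{K,\lambda\}=\int_0^\lambda|V_t|\de t.
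\]
Suppose that $\Phi(\lambda)<p$, so that $0<|V_\lambda|\le1$. The set $W_\lambda$ is the Minkowski sum of $B_r$ and the support of $\one_{V_\lambda}\de x$. The Brunn--Minkowski inequality gives
\begin{equation}\label{eq:BM}
|W_\lambda|\ge(|V_\lambda|^{1/d}+\delta)^d\ge\max\{(1+\delta)^d|V_\lambda|,\ \delta^d\}.
\end{equation}
Consider the data $\rho_1:=\delta_0$ and $\rho_0:=\lambda\one_{W_\lambda\setminus V_\lambda}\de x$, with $X_0:=(W_\lambda\setminus V_\lambda)\cup\{0\}$. Since $K*\rho_0\le\lambda$, the classifier $\one_{V_\lambda\cup\{0\}}$ has risk at most $\Phi(\lambda)/p<1$. Every minimizer $h$ must therefore retain the point $(0,1)$. Then $g_1=K>\lambda\ge g_0$ on $V_\lambda$, and Lemma~\ref{lem:stat} gives $h=1$ a.e.\ on $V_\lambda$. Hence all of class $0$ is attacked, and
\[
\Adv{r}(h)\ge\rho_0(\R^d)\ge\lambda(|W_\lambda|-|V_\lambda|),\qquad\cR(h)\le\Phi(\lambda)/p.
\]
As $\lambda\to0$, both $|V_\lambda|$ and $\Phi(\lambda)/\lambda$ tend to $|\{K>0\}|$. With \eqref{eq:BM} this proves (1).

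For (2), note that the hypothesis implies $\delta\ge1/d$. Choose $\lambda_1<\lambda_2$ with $\Phi(\lambda_1)=p/4$ and $\Phi(\lambda_2)=p/2$. Since $\Phi(\lambda)\le\lambda$, we have $\lambda_1\ge p/4$. Suppose that $\lambda|W_\lambda|<2/\alpha$ on all of $[\lambda_1,\lambda_2]$. Then \eqref{eq:BM} gives $\lambda_2\le2d^d/\alpha$ and
\[
\frac p4=\int_{\lambda_1}^{\lambda_2}|V_\lambda|\de\lambda\le\frac2\alpha(1+\delta)^{-d}\log(Td^d),
\]
which contradicts the hypothesis. So for some $\lambda$ in this interval, $\rho_0(\R^d)\ge2/\alpha-\Phi(\lambda)\ge1/\alpha$. After normalization, class $1$ has mass at most $\alpha$, and all of class $0$ is attacked.
\end{proof}

\subsection{Proof for \texorpdfstring{$\ell^q$}{lq} norms}

Near a corner of the cube, a small random step leaves the cube with overwhelming probability. The coarse noise therefore has to be rounded off, for which we use two lemmas. In the first we use the convention $0/0=0$.

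\begin{lemma}\label{lem:pair}
For each $q\in[2,\infty]$ there is $C_q$ such that the following holds for all $\theta\in(0,1/2]$, with $\Lambda:=4e^{C_qd\theta^2}$. There are bounded even densities $f_0,f_1$, vanishing outside $B_1$, with
\begin{align}
\int\frac{f_0(\cdot-v)^2}{f_1}&\le\Lambda&&\text{if }\|v\|_q\le\theta,\label{eq:chi}\\
\ov(f_1,f_1(\cdot-v))&\ge\frac1{2\Lambda}&&\text{if }\|v\|_q\le2\theta.\label{eq:ov}
\end{align}
\end{lemma}

\begin{proof}
For $q<\infty$ let $s:=1/(16q\,d^{2/q})$. A vector $Z\sim\gamma_s$ satisfies $\E\|Z\|_q\le\sqrt{sq}\,d^{1/q}=1/4$, so $\P(Z\in B_{1/2})\ge1/2$. Let $f_0$ and $f_1$ be $\gamma_s$ conditioned on $B_{1/2}$ and on $B_1$, respectively. The integral in \eqref{eq:chi} is at most
\[
4\int\frac{\gamma_s(\cdot-v)^2}{\gamma_s}=4e^{|v|^2/s}\le4e^{16qd\theta^2}.
\]

For $q=\infty$ we take products of the one-dimensional densities $G^2$ and
\[
H:=(1-\theta^2)G^2+\tfrac12\theta^2\one_{(-1,1)},\qquad\text{where }G(t):=\sqrt2\cos(\pi t)\one_{|t|<1/2}.
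\]
Since $G$ is bounded and Lipschitz, $|G(t-v)^2-H(t)|\le C\theta(G(t)+\theta)\le C'\theta\sqrt{H(t)}$ for $|v|\le\theta$ and $|t|<1$. Hence $\int G(\cdot-v)^4/H=1+\int(G(\cdot-v)^2-H)^2/H\le1+2C'^2\theta^2$, and \eqref{eq:chi} follows.

For \eqref{eq:ov} let $u:=f_0(\cdot-v/2)$ and $f:=\min\{f_1,f_1(\cdot-v)\}$. Two applications of \eqref{eq:chi} give $\int u^2/f\le2\Lambda$. By Cauchy--Schwarz, $1=(\int u)^2\le2\Lambda\int f$.
\end{proof}

The second lemma is a continuous form of the standard fact that a graph of large average degree has a subgraph of large minimum degree.

\begin{lemma}\label{lem:core}
Let $f$ be an even density and $\kappa$ a density vanishing outside a bounded set $B$. Suppose that $\ov(\kappa,\kappa(\cdot-v))\ge4\beta>0$ whenever $f(v)>0$. Then there is a Borel set $D\subset B$ with $|D|>0$ and $f*\one_D\ge\beta$ everywhere on $D$.
\end{lemma}

\begin{proof}
Let $I(D):=\int_Df*\one_D$. By the layer cake formula,
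\[
\int_0^\infty I(\{\kappa>t\})\de t=\int f(v)\ov(\kappa,\kappa(\cdot-v))\de v\ge4\beta\int_0^\infty|\{\kappa>t\}|\de t.
\]
So some level set $D_0$ satisfies $I(D_0)\ge4\beta|D_0|>0$. Put $D_{k+1}:=D_k\cap\{f*\one_{D_k}\ge\beta\}$ and $D:=\bigcap_kD_k$. Since $f$ is even,
\[
I(D_k)-I(D_{k+1})\le2\int_{D_k\setminus D_{k+1}}f*\one_{D_k}\le2\beta|D_k\setminus D_{k+1}|.
\]
Thus $I(D)\ge2\beta|D_0|>0$. On $D$ we have $f*\one_D=\lim_kf*\one_{D_k}\ge\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lq}]
The upper bound follows from Theorem~\ref{thm:upper}(1) and $\radd\le\eps$. For the lower bound let $\eps=1$, $p\le2^{-64}$, and
\[
\theta^2:=\min\Big\{\frac14,\frac L{10C_qd}\Big\},\qquad r:=\frac{\theta^2}3.
\]
Take $f_0,f_1,\Lambda$ from Lemma~\ref{lem:pair}, and note that $2^{22}\Lambda^5p\le1$.

Let $\kappa$ be $f_1$ rescaled to $B_{1/2}$, and let $\varphi_0,\varphi_1$ be $f_0,f_1$ rescaled to $B_{\theta/3}$. By \eqref{eq:ov}, the overlap of $\kappa$ with any translate by a vector of norm at most $\theta$ is at least $1/(2\Lambda)$. Apply Lemma~\ref{lem:core} to $\varphi_0$ and $\kappa$, with $\beta:=1/(8\Lambda)$, to obtain $D\subset B_{1/2}$. Our noise is
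\[
K:=\tfrac13\big(K_1+\varphi_1+\varphi_0*\varphi_1\big),\qquad K_1:=\frac{\one_D}{|D|}*\kappa.
\]
It has budget $1$.

Let $h$ be stationary, fix $i$, and define $\nu,\eta,S$ as in the proof of Theorem~\ref{thm:sharp}. Points at distance at most $\theta$ satisfy $\ov(\m_x,\m_y)\ge1/(6\Lambda)\ge2p$. By \eqref{eq:sep}, retained points of different classes are more than $\theta\ge2\theta/3+r$ apart. For $x\in S$, the ball $B_r(x)$ therefore misses $E_j$ for $j\ne i$, and $\bar g_i=\frac13K_1*\eta$ on it. Stationarity yields $z\in B_r(x)$ with
\begin{equation}\label{eq:bad2}
\varphi_0*\varphi_1*\nu(z)\le K_1*\eta(z).
\end{equation}

Let $b\sim\varphi_0$ and
\[
Y:=\frac1{|D|}\int\one_D(z-y)\,\one_D(z+b-y)\,(\kappa*\eta)(y)\de y.
\]
Then $0\le Y\le K_1*\eta(z)$, and $\E Y\ge\beta\,K_1*\eta(z)$ by the choice of $D$. Hence, with probability at least $\beta/2$,
\[
K_1*\eta(z+b)\ge Y\ge\tfrac\beta2\,K_1*\eta(z).
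\]
By \eqref{eq:bad2} and Markov's inequality, $\varphi_1*\nu(z+b)\le\frac4\beta K_1*\eta(z)$ with probability at least $1-\beta/4$. So with probability at least $\beta/4$ the point $z+b$ lies in
\[
F:=\{\varphi_1*\nu\le8\beta^{-2}K_1*\eta\}.
\]
Since $\|z-x\|_q<\theta\cdot\theta/3$, Cauchy--Schwarz and \eqref{eq:chi} give $(\beta/4)^2\le\Lambda\int_F\varphi_1(\cdot-x)$. The set $F$ does not depend on $x$, so we may integrate over $x\in S$:
\[
\nu(S)\le\frac{16\Lambda}{\beta^2}\int_F\varphi_1*\nu\le\frac{16\Lambda}{\beta^2}\cdot\frac{24}{\beta^2}\int\min\{g_i,\bar g_i\}\le2^{21}\Lambda^5\int\min\{g_i,\bar g_i\}.
\]
Here we used $\varphi_1*\nu\le3g_i$ and $K_1*\eta\le3\bar g_i$. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Proof for log-concave noise}

We use two published results. Let $\mathrm{Ent}(f):=-\int f\log f$. The entropy power inequality \cite{stam} gives $\mathrm{Ent}(f*f)\ge\mathrm{Ent}(f)+\frac d2\log2$. Bobkov and Madiman \cite{bm} proved that a vector $Z$ with log-concave density $f$ on $\R^d$ satisfies
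\[
\P\big(|\log f(Z)+\mathrm{Ent}(f)|\ge td\big)\le3e^{-c_0t^2d},\qquad0\le t\le2,
\]
with an absolute constant $c_0>0$.

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
Take $K$ upper semicontinuous. It is bounded, and continuous in the interior of its support. The density $K_2:=K*K$ is also log-concave. Let $t:=\frac18\log2$. The set $\{\log K<-\mathrm{Ent}(K)-td\}$ has $K$-measure at most $3e^{-c_0t^2d}$, and the same bound holds for the $K_2$-measure of $\{\log K_2>-\mathrm{Ent}(K_2)+td\}$. Outside these two sets, $K_2\le2^{-d/4}K$. Hence
\[
\int\min\{K,K_2\}\le6e^{-c_0t^2d}+2^{-d/4}=:\alpha^2.
\]
Choose $c$ and $d_0$ so that $7\alpha\le e^{-cd}$ for $d\ge d_0$.

Draw $x_1,\dots,x_M$ independently from $K$, and put
\[
\rho_0:=\frac1M\sum_j\delta_{x_j},\qquad\rho_1:=\alpha\delta_0,\qquad g:=K*\rho_0.
\]
Jensen's inequality gives $\E\int\min\{K,g\}\le\alpha^2$. Conditioning on $x_j$ and using Markov's inequality,
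\[
\P\big(g(x_j)\ge\alpha K(x_j)\big)\le\int\min\Big\{K,\frac{K_2+\|K\|_\infty/M}\alpha\Big\}.
\]
By dominated convergence this is at most $2\alpha$ for large $M$. We can therefore fix nonzero points $x_j$ in the interior of the support of $K$ such that $\int\min\{K,g\}\le3\alpha^2$, and $g(x_j)<\alpha K(x_j)$ for all but $6\alpha M$ indices $j$.

Consider the classifier that gives the data points their true labels and equals $\one_{\{K>g\}}$ elsewhere. Its risk is at most $3\alpha^2/p<\alpha$. So every minimizer $h$ has $\cR(h)<\alpha$ and retains $(0,1)$. Then $g_1=\alpha K$ and $g_0\le g$. Lemma~\ref{lem:stat}, with $X_0$ the finite set of data locations, shows that $h=1$ a.e.\ on $\{g<\alpha K\}$. Since $g$ is upper semicontinuous and $K$ is continuous at each $x_j$, this set is a neighborhood of every $x_j$ it contains. The remaining data have mass at most $7\alpha$. Normalizing by $1+\alpha$ preserves these bounds.
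\end{proof}

\section{The optimal radius for general families}\label{sec:all}

The proof of Theorem~\ref{thm:upper} uses that additive noise preserves Lebesgue measure. A general family can instead concentrate its coarse part on a sparse set, where it does not interfere with the fine part. This leads to the rigorous form of Informal Theorem~\ref{inf:all}.

\begin{theorem}[The interpolation curve]\label{thm:all}
Let $\tau:=\sqrt{1-p^{2/(d-1)}}$.
\begin{enumerate}
\item For the Euclidean norm, $\rall\le\eps\tau$. For every $\zeta>0$ there is $p_\zeta>0$ such that $\rall\ge(1-\zeta)\eps\tau$ for all $p\le p_\zeta$ and all $d\ge2$.
\item For each $q\in[2,\infty]$ there are $c,C,p_0>0$ such that, for the $\ell^q$ norm, all $d$ and all $p\le p_0$,
\[
c\,\eps\min\{1,\sqrt{L/d}\}\le\rall\le C\eps\min\{1,\sqrt{L/d}\}.
\]
\end{enumerate}
\end{theorem}

The lower bounds rest on two constructions.

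\begin{lemma}\label{lem:net}
For any norm, each of the following conditions yields a family with budget $\eps$ that certifies $r$.
\begin{enumerate}
\item[(a)] There is a density $\kappa$ on $B_{\eps-2r}$ with $\ov(\kappa,\kappa(\cdot-v))\ge6p$ for all $\|v\|<2r$.
\item[(b)] We have $r\le\eps$, and there is a set $N$ that has at most $1/(2p)$ points in each ball $B_\eps(x)$ and meets $B_\eps(x)\cap B_\eps(y)$ whenever $\|x-y\|<2r$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), let $N$ be a maximal set with mutual distances at least $2r$, and let $Q:\R^d\to N$ be a Borel nearest point map. Then $\|Q(z)-z\|<2r$ and $N\cap B_r(x)\subset\{Q(x)\}$. Define
\[
\m_x:=\tfrac13Q_\#\kappa(\cdot-x)+\tfrac13\delta_{Q(x)}+\tfrac13\Unif(B_r(x)).
\]
In case (b), define
\[
\m_x:=\tfrac12\Unif(N\cap B_\eps(x))+\tfrac12\Unif(B_r(x)).
\]

Let $h$ be stationary and $x\in E_i$. Every atom of $\m_x$ of mass at least $p$ has label $i$. In both cases this gives $h=i$ on $N\cap B_r(x)$. Moreover, retained points of different classes are at least $2r$ apart. In case (a) this follows from \eqref{eq:sep}. In case (b), closer points would share an atom of mass at least $p$.

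Now let $x\in E_i\cap\supp\nu_i$ and $z\in B_r(x)$. Each $g_j(z)$ is the same positive multiple of $\nu_j(B_r(z))$. Thus $g_i(z)>0$, while $g_j(z)=0$ and $z\notin E_j$ for $j\ne i$. By stationarity, $h=i$ a.e.\ on $B_r(x)$. Hence $S_i=\emptyset$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\eps=1$.

\textbf{Step 1, upper bounds.}
Let $e$ be a symmetric random vector with $\|e\|=1$, let $t\in(0,1)$, and set
\[
\beta:=\sup_{\|v\|<1}\P\big(\langle v,e\rangle\ge t|e|^2\big),\qquad
F(x,e):=\m_x\big(\{z:\langle z-x,e\rangle\ge t|e|^2\}\big).
\]
Put masses $1/2$ with opposite labels at $x$ and $x+2te$. Their perpendicular bisector defines a classifier with risk at most
\[
\frac{F(x,e)+F(x+2te,-e)}{2p}.
\]
We have $\E F(x,e)\le\beta$ for each fixed $x$. The average of the last display over $e$ and $x\in B_R$ is therefore at most $\beta/p+o(1)$ as $R\to\infty$. If $2\beta<p$, some such data set has $\min\cR<1/2$. But for $r>t$, every classifier has adversarial risk at least $1/2$ on it. So $2\beta<p$ implies $\rall\le t$.

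For the Euclidean norm take $e$ uniform on the sphere. Then $1-e_1^2$ has a density proportional to $u^{(d-3)/2}(1-u)^{-1/2}$ on $(0,1)$. Substituting $u=(1-t^2)u'$ gives $2\beta\le\P(|e_1|\ge t)\le(1-t^2)^{(d-1)/2}$. This proves $\rall\le\tau$.

For the $\ell^q$ norm let $e$ have independent uniform entries $\pm d^{-1/q}$. Since $|v|\le d^{1/2-1/q}\|v\|_q$, Hoeffding's inequality gives $\beta\le\exp(-dt^2/2)$. Hence $\rall\le\min\{1,\sqrt{2\log(2/p)/d}\}$.

\textbf{Step 2, lower bound in (2).}
Take $\theta$ and $\kappa$ from the proof of Theorem~\ref{thm:lq}. Then Lemma~\ref{lem:net}(a) applies with $r=\theta/2$.

\textbf{Step 3, lower bound in (1).}
Let $\zeta\le1/10$. We show that $\rall\ge(1-4\zeta)\tau$ for small $p$. Put $t:=(1-2\zeta)\tau$ and $t':=(1-\zeta)\tau$. Bernoulli's inequality gives $1-t'^2\ge(1-\tau^2)^{1-\zeta}$. Also $\tau\sqrt d\ge1$ when $L\ge1$. So \eqref{eq:lens} yields
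\begin{equation}\label{eq:omega}
\omega(t)\ge\tfrac\zeta2\,p^{1-\zeta}.
\end{equation}

\emph{Case 1, $\tau\le\zeta$.}
Let $r:=t/(1+2t)\ge(1-4\zeta)\tau$, and let $\kappa$ be uniform on $B_{1-2r}$. Its overlaps at distances below $2r$ are at least $\omega(t)$. By \eqref{eq:omega} this exceeds $6p$ for small $p$, and Lemma~\ref{lem:net}(a) applies.

\emph{Case 2, $\tau>\zeta$.}
Since $\tau^2\le4L/d$, we have $d\le4L/\zeta^2$. Set
\[
\delta:=\frac{\zeta^2}d,\qquad r:=t(1-\delta)-\delta,\qquad M:=\Big\lceil\frac{4\sqrt d}\delta\Big\rceil,\qquad\lambda:=\frac{8d\log M}{\omega(t)}.
\]
Then $r\ge(1-3\zeta)\tau$, and every point is within $\delta$ of the grid $\frac4M\mathbb Z^d$. Let $N$ be the periodic lift of a Poisson process of intensity $\lambda/|B_1|$ on the torus $\R^d/4\mathbb Z^d$.

Two balls of radius $1-\delta$ whose centers are at distance at most $2t(1-\delta)$ intersect in a set of volume at least $(1-\delta)^d\omega(t)|B_1|\ge\omega(t)|B_1|/2$. Up to periodicity there are at most $M^{2d}$ such pairs centered on the grid. So the probability that $N$ misses one of these intersections is at most $M^{2d}e^{-\lambda\omega(t)/2}=M^{-2d}$.

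The number of points of $N$ in a ball of radius $1+\delta$ is Poisson with mean at most $2\lambda$, and exceeds $6\lambda$ with probability at most $e^{-\lambda}$. So the probability that this happens for some ball centered on the grid is at most $M^de^{-\lambda}\le M^{-7d}$.

Fix $N$ for which neither event occurs. Rounding $x$ and $y$ to the grid shows that $N$ meets $B_1(x)\cap B_1(y)$ whenever $|x-y|<2r$, and that every unit ball contains at most $6\lambda$ points of $N$. By \eqref{eq:omega} and $d\le4L/\zeta^2$, we have $\lambda p\to0$ as $p\to0$, uniformly in $d$. Thus Lemma~\ref{lem:net}(b) applies.
\end{proof}

\section{Soft classifiers and the cross-entropy loss}\label{sec:ce}

Training usually applies CVaR to a surrogate loss. Let $\Y=\{0,1\}$. For a Borel function $u:\R^d\to[0,1]$ put
\[
\ell(u,0):=-\log(1-u),\qquad\ell(u,1):=-\log u,\qquad J(u):=\E_{(x,i)\sim\mu}\CVaR_p\big(\ell(u(\cdot),i);\m_x\big).
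\]
We use the representation $\CVaR_p(f;\m)=\int_0^\infty\Psi_p(\m(f>s))\de s$ for $f\ge0$. Essential suprema are taken up to negligible sets.

\begin{proposition}\label{prop:ce}
Let the family and the radius $r$ be as constructed in the proof of Theorem~\ref{thm:sharp}, \ref{thm:lq} or~\ref{thm:all}. Then every minimizer $u$ of $J$ satisfies
\[
\E_{(x,i)\sim\mu}\Big[\esssup_{z\in B_r(x)}\ell(u(z),i)\Big]\le J(u).
\]
\end{proposition}

\begin{proof}
For $t\in(0,1)$ let $h_t:=\one_{\{u>t\}}$. A superscript $t$ refers to the original model with data $\rho_0/(1-t)$ and $\rho_1/t$. A change of variables gives $J(u)=\int_0^1\cR^t(h_t)\de t$, and in the same way the left side of the claim equals $\int_0^1\Adv{r}^t(h_t)\de t$. Our guarantees were proved for stationary classifiers, so it suffices to show that $h_t$ is stationary for a.e.\ $t$.

The retained set $E_0^t=\{x:\m_x(u>t)<p\}$ grows with $t$, and $E_1^t=\{x:\m_x(u\le t)<p\}$ shrinks. Hence $g_0^t(z)$ is non-decreasing in $t$ and $g_1^t(z)$ is non-increasing. Put $u':=u$ on $N$, and elsewhere
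\[
u'(z):=\sup\{t:g_1^t(z)>g_0^t(z)\},\qquad\sup\emptyset:=0.
\]
For $z\notin N$ and $t\ne u'(z)$, the label $\one_{u'(z)>t}$ maximizes $j\mapsto g_j^t(z)$. Inequality \eqref{eq:gain} applies to $\one_{\{u'>t\}}$, since this classifier agrees with $h_t$ on $N$. Integrating over $t$ gives
\[
J(u')\le J(u)-\frac1p\int_0^1\!\!\int\Big(\max_jg_j^t(z)-g^t_{h_t(z)}(z)\Big)\de z\de t.
\]
Since $u$ is a minimizer and $J(u)\le J(1/2)<\infty$, the double integral vanishes.
\end{proof}

\section{Discussion and Conclusion}\label{sec:end}

We have determined how much adversarial robustness PRL can guarantee at a given tolerance. With log-concave noise it guarantees none until $p$ is exponentially small, whether or not the clean loss is included in the objective. Adding a second, finer scale to the noise gives the Euclidean radius $(1+o(1))\eps\log(1/p)/d$, and no additive noise does better. Location-dependent noise reaches the radius of randomized smoothing without any smoothing at test time.

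The guarantees concern exact minimizers, and more generally stationary points, among all measurable classifiers. This is the agnostic setting of \cite[Section~4]{source}. They do not extend to arbitrary approximate minimizers, since relabeling a dense open set of tiny measure destroys robustness at almost no cost. Extending them to a parametric class will require additional structure. We have not optimized the constants in Theorem~\ref{thm:lq}, and we have not tested the two-scale noise on neural networks.

Two mathematical questions remain. The first is the exact Euclidean value of $\radd$ when $\log(1/p)$ is proportional to $d$, where we obtain only its order. The second is the order of $\radd$ for $\ell^q$ norms with $q<2$.

\end{document}
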